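# Where relative concentration ends for the Gaussian kernel with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian kernel matrix of $n$ Gaussian points in fixed dimension, and ask which of its eigenvalues approximate those of the limiting operator with small relative error. We find a sharp threshold $n^{-c_*}$: eigenvalues above it are relatively accurate, and all those below it are underestimated by a power of $n$. The exponent $c_*>1$ is explicit and does not depend on the dimension. In dimension one we also describe the transition. As the index grows, the relative error is first Gaussian and then stable. At the threshold it becomes deterministic and is given by the Tracy–Widom distribution function. The ratio of empirical to limiting eigenvalue then falls from one to zero along a Gaussian profile. Beyond that, the decay of the eigenvalues is governed by a Jacobi theta function.

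## 1 Introduction

Spectral methods use the eigenvalues of a kernel matrix in place of those of an integral operator. When the spectrum decays quickly, an absolute error bound says nothing about most eigenvalues. This motivates relative bounds, such as those of Braun [8] and Araya Valdivia [1].

The last example in [1] is the Gaussian kernel with Gaussian data, whose limiting eigenvalues form a geometric sequence. It is treated there as a kernel with uniformly bounded eigenfunctions. In fact the eigenfunctions grow exponentially, at exactly the borderline rate that hypothesis $\mathrm H_3$ of [1] excludes (see Section 4). This leads to our question: *how many eigenvalues of this matrix are relatively accurate, and what happens to the others?*

The answer comes from comparing two lengths. In dimension one and suitable units, the sample fills the interval $|x|\le\sqrt{2m}$, where $m$ is a multiple of $\log n$. The $k$-th eigenfunction has its mass on $|x|\le\sqrt{2k}$. The transition occurs at $k=m$. We analyze it by restricting the operator to the interval that the sample occupies. This leads to gap probabilities of the Gaussian unitary ensemble (GUE), and to a free boundary problem that we solve explicitly.

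### Overview

Section 2 fixes the setting and reviews earlier work. Section 3 states the theorems and the three propositions behind them. Section 4 compares them with existing bounds, and Section 5 returns to the example of [1]. Proofs are in the Appendix.

### Notation

Eigenvalues are listed in decreasing order, starting from index $0$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the model and on parameters declared fixed. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 Preliminaries

Let $X_1,\dots,X_n$ be independent with law $\mu=N(0,\Sigma)$ on $\mathbb R^d$, and let $\mu_n$ be their empirical measure. Let $\Sigma_1\ge\dots\ge\Sigma_d>0$ be the eigenvalues of $\Sigma$. Put
$$W(x,y)=e^{-|x-y|^2/2\ell^2},\qquad (T_n)_{ij}=\tfrac1nW(X_i,X_j).$$
Let $(\lambda_i,\phi_i)$ be the eigenvalues and orthonormal eigenfunctions of $W$ on $L^2(\mu)$. We study
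$$R_i=\lambda_i(T_n)/\lambda_i ,$$
with $R_i=0$ for $i\ge n$. Define $\theta_j$ and $\omega_j$ by
$$\theta_j=(1+4\Sigma_j/\ell^2)^{-1/2}=\tanh(\omega_j/2).$$
After a linear change of variables, $\mu$ and $W$ are products of one dimensional factors
$$p(x)=\sqrt{\theta/\pi}\,e^{-\theta x^2},\qquad e^{-b(x-y)^2},\qquad b=\frac1{2\sinh\omega},$$
with $(\theta,\omega)=(\theta_j,\omega_j)$. We use these coordinates throughout, and write $\rho=e^{-\omega}$. Note that $2b+\theta=2b\cosh\omega$.

Let $h_k$ be the Hermite functions, which are orthonormal in $L^2(dx)$ and bounded by $1$. For $d=1$ we have $\lambda_k=(1-\rho)\rho^k$ and $\phi_k=h_k/\sqrt p$ [23]. For general $d$ one takes tensor products. Mehler's formula gives
$$\sum_j e^{-2\tau j}h_j(x)^2=\frac{e^{-x^2\tanh\tau}}{\sqrt{\pi(1-e^{-4\tau})}},\qquad\tau>0.\tag{1}$$
For $x=\sqrt{2k+1}\cosh\tau$, with $\tau$ in a compact subset of $(0,\infty)$, the Plancherel–Rotach formula [18, Thm. 8.22.9] reads
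$$h_k(x)^2=\frac{1+O(1/k)}{2\pi\sqrt{2k}\,\sinh\tau}\,e^{(2k+1)\tau-x^2\tanh\tau}.\tag{2}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $W$, with orthonormal basis $(\sqrt{\lambda_j}\phi_j)$. The numbers $\lambda_i(T_n)$ are the min–max values of $\mu_n(f^2)$ on its unit sphere. For $d=1$, the space consists of the functions $f=e^{-bx^2}F$ with $F$ entire and
$$\|f\|^2=\frac{2b}\pi\int_{\mathbb C}|F|^2e^{-2b|z|^2}dA<\infty,\qquad\text{and then}\quad |F(z)|\le\|f\|e^{b|z|^2}.\tag{3}$$
The functions $\sqrt{(2b)^j/j!}\,x^je^{-bx^2}$ form another orthonormal basis [17]. Let $\mathcal P_N$ be the span of the first $N$ of them. By Cauchy–Schwarz,
$$f(x)^2\le\|f\|^2(2bx^2)^N/N!\qquad\text{for } f\perp\mathcal P_N.\tag{4}$$
Finally, for fixed $c\ge0$, $L\ge1$ and a polynomial $P$ of degree less than $N$,
$$\max_{[-L,L]}|P|^2e^{-cx^2}\lesssim N^2L\int_{-L}^L|P|^2e^{-cx^2}dx.\tag{5}$$
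To see this, apply the Legendre bound $\max_J|P|^2\le N^2|J|^{-1}\int_J|P|^2$ on intervals $J$ of length $1/L$, where the weight varies by a bounded factor.

### 2.1 Related work

Koltchinskii and Giné [12] proved a central limit theorem for each fixed index. Relative bounds for growing indices appear in [8, 1, 10, 3, 16]. They require control of the eigenfunctions through their suprema, their moments or a local Weyl law. Bae and Polonik [2] also give bounds under assumptions on the kernel alone. Belkin [4] bounds the eigenvalues of smooth radial kernels from above by approximation theory.

For the present model, it was observed numerically in [15] that the small eigenvalues are underestimated. We know of no earlier result that locates this breakdown or gives the size of the eigenvalues beyond it.

## 3 Main results

Define
$$c_*=\frac{\operatorname{artanh}\theta_1}{\theta_1}=\min_j\frac{\omega_j}{2\theta_j}>1 .$$

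**Theorem 1.** *Let $d\ge1$, and fix $c>0$ with $c\neq c_*$. There is $\varepsilon>0$ such that, with high probability,*
$$\max_{i:\ \lambda_i\ge n^{-c}}|R_i-1|\le n^{-\varepsilon}\quad\text{if }c<c_*,\qquad\qquad \sup_{i:\ \lambda_i\le n^{-c}}R_i\le n^{-\varepsilon}\quad\text{if }c>c_*.$$

The number of accurate eigenvalues is therefore asymptotic to $(c_*\log n)^d/(d!\,\omega_1\cdots\omega_d)$.

In the next three theorems $d=1$, the index $k$ depends on $n$, and
$$m=\frac{\log n}{2\theta}.$$

**Theorem 2.** *Let $k/m\to t\in[0,1)$ with $t\ne t_0:=1-\theta^2/4$. Define $\tau$ and $\gamma$ by*
$$\tanh\tau=\min\big(\theta/2,\sqrt{1-t}\big),\qquad\gamma=(\tanh\tau-t\tau)/\theta>0 .$$
*There are numbers $a_n=n^{-\gamma+o(1)}$ such that $(R_k-1)/a_n$ converges in law. For $t<t_0$ the limit is $N(0,1)$. For $t>t_0$ it is the stable law with characteristic function*
$$\exp\int_0^\infty(e^{i\xi z}-1-i\xi z)\frac{\alpha\,dz}{z^{1+\alpha}},\qquad\alpha=\frac{\theta}{\theta-\sqrt{1-t}}\in(1,2).$$

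Let $F_2$ be the Tracy–Widom distribution function of the GUE.

**Theorem 3.** *The following limits hold in probability.*

*(i) If $(m-k)/m^{1/3}\to s\in\mathbb R$, then*
$$\prod_{j<k}R_j\to F_2(s)^2,\qquad m^{1/3}(1-R_k)\to\frac{2F_2'(s)}{F_2(s)} .$$

*(ii) For every sequence $k$,*
$$R_k-\exp\Big(-\frac{(k-m)_+^2}{2m}\Big)\to0 .$$
*Moreover, $\max_{j\le k}|R_j-1|\to0$ if and only if $(k-m)_+=o(\sqrt m)$.*

To describe the rest of the spectrum, define for $\kappa>\omega$
$$\frac1{\Phi(\kappa)}=\sum_{l=1,3,5,\dots}\frac{\sinh\omega}{\cosh l\kappa-\cosh\omega},\qquad\Psi(t)=\sup_{\kappa>\omega}\big(\kappa t-\Phi(\kappa)\big).$$
By Jacobi's triple product, $1/\Phi=-\partial_\omega\log\sum_{j\in\mathbb Z}(-1)^je^{-\kappa j^2+\omega j}$. We check in A.5 that
$$\Psi(t)=\omega t\ \ (t\le1),\qquad\Psi(t)>\omega t\ \ (t>1),\qquad\Psi(t)=t\log\frac t{eb}+O(1)\ \ (t\to\infty).\tag{6}$$

**Theorem 4.** *Let $k\to\infty$ with $k=o(n)$, and put $m_k=\log(n/k)/(2\theta)$. Then*
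$$\log\lambda_k(T_n)=-m_k\,\Psi(k/m_k)+o_P(k).$$

### 3.1 Three step approach: perturbation, truncation and comparison

**Perturbation step.** Before the threshold we compare $T_n$ with the full operator. For $\lambda>0$ put $w_j=\min(1,\lambda_j/\lambda)$ and
$$\mathcal V=\sum_jw_j\phi_j^2,\qquad E_{ij}=\sqrt{w_iw_j}\,(\mu_n-\mu)(\phi_i\phi_j).$$
The next bounds are of a known type [20, 2]. We include a short proof.

**Proposition 5.** *Let $\|E\|$ be the operator norm of $E$.*

1. *If $\lambda_i\ge\lambda$, then $|R_i-1|\le\|E\|$.*
2. *If $d=1$, $\lambda=\lambda_k$ and $\|E\|\le(1-\rho)/8$, then $|R_k-\mu_n(\phi_k^2)|\le4\|E\|^2/(1-\rho)$.*
3. *For every Borel set $B$, $\ \mathbb E\|E\|\le\big(n^{-1}\int_B\mathcal V^2d\mu\big)^{1/2}+2\int_{B^c}\mathcal V\,d\mu$.*

**Truncation step.** Let $d=1$ and $I_M=[-\sqrt{2M},\sqrt{2M}]$. Let $\nu_k(M)$ be the eigenvalues of the form $\int_{I_M}f^2d\mu$ on $\mathcal H$, and put $r_k(M)=\nu_k(M)/\lambda_k\le1$. Most of the work lies in the following deterministic statement.

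**Proposition 6.** *(i) For every $M$, the sequence $r_k=r_k(M)$ is decreasing. As $M\to\infty$:*

*(ii) if $(M-k)/M^{1/3}\to s$, then $\prod_{j<k}r_j\to F_2(s)^2$ and $M^{1/3}(1-r_k)\to2F_2'(s)/F_2(s)$;*

*(iii) $\sup_k|r_k-e^{-(k-M)_+^2/2M}|\to0$;*

*(iv) if $k/M\to t\in[1,\infty)$, then $M^{-1}\log\nu_k\to-\Psi(t)$.*

**Comparison step.** The sample is sparse near its extreme points, so $\mu_n$ is not close to a truncation of $\mu$ there. The gaps supplied by Proposition 6(i) let us control those points. Write $r_k^+=r_k(m)$ and $r_k^-=r_k(m-m^{1/4})$.

**Proposition 7.** *Fix $C>0$. There are random variables $Z_k\ge0$ with*
$$\mathbb EZ_k\le\frac4{1-\rho}\sum_{j\ge k}\rho^{j-k}(r_j^+-r_j^-)$$
*such that, with high probability,*
$$(1-m^{-2})\,r_k^-\le R_k\le(1+m^{-2})\,r_k^++Z_k\qquad\text{for all }k\le Cm.$$
*Moreover, $\max_{k\le Cm}R_k\le1+o_P(1)$.*

## 4 Asymptotic rate analysis and further related work

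Let $d=1$. Since $W(x,x)=1$, we have $\phi_k^2\le1/\lambda_k$. Taking $\tau=\omega/2$ in (2) shows that this is nearly attained, so
$$\|\phi_k\|_\infty^2=\lambda_k^{-1+o(1)}.$$
In the notation of [1] this is the case $\delta=2s$, while $\mathrm H_3$ requires $\delta>2s$. The local Weyl law of [16] fails as well.

Bounds driven by supremum norms can therefore be informative only down to eigenvalues $n^{-1+o(1)}$, that is, up to the index $m/c_*$. Fourth moments do better, but also fall short. We show in A.8 that
$$\mu(\phi_k^4)=\Big(\frac{2+\theta}{2-\theta}\Big)^{2k+o(k)},$$
and this reaches $n$ at the index $m\,\frac{\theta/2}{\operatorname{artanh}(\theta/2)}<m$.

At the other end, take $k=n^\beta$ with $0<\beta<1$, the scale tabulated in [1]. Theorem 4 gives
$$\lambda_k(T_n)^{1/k}\sim\frac{e\,\Sigma_1}{2\ell^2}\,\frac{(1-\beta)\log n}{k},$$
whereas $\lambda_k^{1/k}\to\rho$.

Several ingredients have precedents. The passage from normal to stable limits is the mechanism known for sums of random exponentials [5]. The Mehler kernel is linked to the Tracy–Widom law in [11], and the change of behavior of $\Psi$ at $t=1$ parallels the transition of a GUE pushed by a wall [13]. On a fixed interval, the decay $\log\nu_k\sim-k\log k$ goes back to Widom [21]. Our proof of Proposition 6(iv) adapts the potential-theoretic method for widths of analytic classes [22]. Here the interval grows with $k$, and the relevant complex domain has to be found as part of the problem.

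## 5 Illustrative example

The kernel $K_2$ of [1, Sec. 7.3] is $e^{-(x-y)^2/4}$, with data density $e^{-x^2}/\sqrt\pi$. Here $\theta=1/\sqrt2$, $\rho=3-2\sqrt2$, $m=\log n/\sqrt2$ and $c_*\approx1.246$.

| Index $k$ | Behavior of $R_k$ |
|---|---|
| $tm$, $\ t<7/8$ | $R_k-1$ is asymptotically normal |
| $tm$, $\ 7/8<t<1$ | $R_k-1$ is asymptotically stable, with $\alpha=1/(1-\sqrt{2-2t})$ |
| $m-sm^{1/3}$ | $1-R_k\sim2m^{-1/3}F_2'(s)/F_2(s)$ |
| $m+u\sqrt m$, $\ u>0$ | $R_k\to e^{-u^2/2}$ |
| $tm$, $\ t>1$ | $R_k=n^{-(\Psi(t)-\omega t)/\sqrt2+o_P(1)}$ |

In the first row, the absolute error has order $q^{k+o(k)}n^{-1/2}$ with $q=\rho\frac{2+\theta}{2-\theta}\approx0.359$. Since $e^{-1.6}\approx0.202$, the bound $e^{-1.6k}n^{-1/2}$ stated for $K_2$ in [1] cannot hold with a constant independent of $k$.

## 6 Conclusion

With Gaussian data, only a number of order $(\log n)^d$ of the eigenvalues of the Gaussian kernel matrix are relatively accurate. The threshold is set by the range of the sample in its direction of largest variance. We have not treated the boundary case $t=t_0$, indices proportional to $n$, or the critical window for $d\ge2$.

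## Appendix A. Proofs

Write $\Lambda=\operatorname{diag}(\lambda_j)$. In A.2–A.5 we put $L=\sqrt{2M}$ and $I=[-L,L]$.

### A.1 Proof of Proposition 5

In the basis $(\sqrt{\lambda_j}\phi_j)$, the form $\mu_n(f^2)$ has matrix $A=\Lambda+\Delta E\Delta$, where $\Delta=\operatorname{diag}\sqrt{\max(\lambda_j,\lambda)}$. Part 1 follows by testing $A$ on vectors supported on $\{j\le i\}$ and on $\{j\ge i\}$.

For part 2, put $g=(1-\rho)/2$ and $z_\pm=1+E_{kk}\pm2\|E\|^2/g$, so that $|z_\pm-1|\le g$. Then
$$\Delta^{-1}(A-z_\pm\lambda_k)\Delta^{-1}=J+E,$$
where $J$ is diagonal, $J_k=1-z_\pm$, $J_j\ge g$ for $j<k$, and $J_j\le-g$ for $j>k$. Take $z_+$ and a vector $v$ supported on $\{j\ge k\}$, and let $v'$ be its part on $\{j>k\}$. The form of $J+E$ at $v$ is at most
$$-\tfrac2g\|E\|^2v_k^2+2\|E\|\,|v_k|\,\|v'\|-\tfrac g2\|v'\|^2\le0 .$$
Hence $R_k\le z_+$. The same argument on $\{j\le k\}$ gives $R_k\ge z_-$.

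For part 3, note that $E=(\mu_n-\mu)(\xi\otimes\xi)$ with $\xi=(\sqrt{w_j}\phi_j)_j$, and that $\|\xi\otimes\xi\|_{HS}=\mathcal V$. Use the second moment of the Hilbert–Schmidt norm on $B$ and the first moment on $B^c$. ∎

### A.2 Proof of Proposition 6(i)

The $\nu_k$ are the eigenvalues on $L^2(I,dx)$ of the kernel
$$K(x,y)=\sqrt{\theta/\pi}\,\exp\big(-b\cosh\omega\,(x^2+y^2)+2bxy\big).$$
It is strictly totally positive on $I\times I$. By the Kellogg–Gantmacher–Krein theorem [9], its eigenvalues are positive and simple, and the normalized eigenfunction $f_k$ has exactly $k$ zeros in $I$, all of them interior sign changes.

Since $\partial_xK=2b(y-x\cosh\omega)K$, differentiating the eigenvalue equation gives
$$\langle f_j,f_k'\rangle=2b\,(\nu_j/\nu_k-\cosh\omega)\langle f_j,xf_k\rangle .$$
Exchanging $j$ and $k$ and adding, we get
$$\big[f_jf_k\big]_{-L}^{L}=2b\Big(\frac{\nu_j}{\nu_k}+\frac{\nu_k}{\nu_j}-\rho-\frac1\rho\Big)\langle f_j,xf_k\rangle .$$
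For $j=k+1$, the product $f_jf_k$ has nonzero values of opposite signs at $\pm L$. Thus $\nu_{k+1}/\nu_k\ne\rho$ for every $L$.

As $L\to0$ we have $\nu_k\asymp L^{2k+1}$, by (4) for the upper bound and by testing on $\mathcal P_{k+1}$ for the lower bound. So $\nu_{k+1}/\nu_k\to0$. By continuity in $L$, this ratio is always less than $\rho$. ∎

### A.3 Proof of Proposition 6(ii)

Let $G=(\int_Ih_ih_j)_{i,j\ge0}$. Then $0\le G\le\mathrm{Id}$, and the $\nu_j$ are the eigenvalues of $\Lambda^{1/2}G\Lambda^{1/2}$. Put
$$\Pi_k=\prod_{j<k}r_j,\qquad D_k=\det(G_{ij})_{i,j<k}.$$
By Andréief's identity, $D_k$ is the probability that a $k\times k$ GUE matrix with weight $e^{-x^2}$ has its spectrum in $I$. Its extreme eigenvalues are $\pm(\sqrt{2k}+2^{-1/2}k^{-1/6}\chi_\pm)$, where $\chi_\pm$ converge jointly to independent variables with law $F_2$ [19, 6]. Hence
$$D_k\to F_2(s)^2>0\qquad\text{if }(M-k)/M^{1/3}\to s.\tag{7}$$

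Identify each $k$-subset $S$ of $\{0,1,\dots\}$ with the partition $\mathbf p$ such that $S=\{k-i+p_i:1\le i\le k\}$. Taking $k$-th exterior powers shows that $\Pi_k$ is the operator norm of the matrix with entries
$$\rho^{(|\mathbf p|+|\mathbf p'|)/2}\det G_{S,S'},$$
where $|\mathbf p|=\sum p_i$.

Fix two partitions. For some fixed $N$, both sets contain $[0,k-N)$ and lie in $[0,k+N)$. Let $\Gamma$ be the Schur complement of the leading block of $G$ of size $k-N$ in the leading block of size $k+N$. Then $0\le\Gamma\le\mathrm{Id}$ and $\det\Gamma=D_{k+N}/D_{k-N}\to1$, so $\Gamma\to\mathrm{Id}$. Now $\det G_{S,S'}$ is $D_{k-N}$ times the minor of $\Gamma$ on the remaining indices. It therefore tends to $F_2(s)^2\,\mathbf 1_{\mathbf p=\mathbf p'}$.

All minors of $G$ are bounded by $1$, and $\sum_{\mathbf p}\rho^{|\mathbf p|}<\infty$. So the matrix converges in Hilbert–Schmidt norm to $F_2(s)^2\operatorname{diag}(\rho^{|\mathbf p|})$, which gives $\Pi_k\to F_2(s)^2$.

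By (i), $\log\Pi_k$ is concave in $k$. Its rescaled increments $M^{1/3}\log r_k$ therefore converge to $-(2\log F_2)'(s)$. ∎

### A.4 Proof of Proposition 6(iii)

Fix $u>0$ and let $k=\lfloor M+u\sqrt M\rfloor$. We prove
$$\log\Pi_k=-\tfrac16u^3\sqrt M+o(\sqrt M).\tag{8}$$
Concavity then gives $r_k\to e^{-u^2/2}$ for every $u>0$. Uniformity follows because $r_k$ is decreasing and lies in $[0,1]$.

For a real polynomial $P$ of degree at most $j$, put
$$F_j[P](\zeta)=\zeta^{-j}P(x)\,e^{-\frac M2(1+\zeta^{-2})},\qquad x=\tfrac L2(\zeta+\zeta^{-1}).$$
This function is holomorphic on $|\zeta|\ge1$, including infinity. On the unit circle its modulus is $|P(x)|e^{-x^2/2}$.

*Step 1: a lower bound for $D_k$.* Let $P_j$ be the monic orthogonal polynomials for $e^{-x^2}$ on $I$. Define $S_j$ by
$$\int_IP_j^2e^{-x^2}dx=2\pi(L/2)^{2j+1}e^{-M+S_j}.$$
On the whole line the corresponding squared norm is $\sqrt\pi\,j!\,2^{-j}$. For $|j-M|=O(\sqrt M)$, Stirling's formula gives
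$$1\ge\frac{D_{j+1}}{D_j}=\sqrt{2\pi M}\,\frac{M^je^{-M}}{j!}\,e^{S_j}=\exp\Big(S_j-\frac{(j-M)^2}{2M}+o(1)\Big).\tag{9}$$

We bound $S_j$ from below by a variant of Szegő's argument. Let $\tilde F=F_j[P_j]\sqrt{1-\zeta^{-2}}$ and $\zeta=e^{i\varphi}$. Then
$$\int_IP_j^2e^{-x^2}dx=\frac L2\int_0^\pi|\tilde F|^2d\varphi,\qquad (L/2)^je^{-M/2}=\tilde F(\infty)=\frac1\pi\int_0^\pi\operatorname{Re}\tilde F\,d\varphi .$$
Modulo $\pi$, the argument of $\tilde F$ is $\psi=\frac\pi4-(j+\frac12)\varphi+\frac M2\sin2\varphi$. Van der Corput's second and third derivative tests give $\int_0^\pi\cos^2\psi\,d\varphi=\pi/2+O(M^{-1/3})$, uniformly in $j$. By Cauchy–Schwarz,
$$S_j\ge-O(M^{-1/3})\qquad\text{for all }j.\tag{10}$$

*Step 2: the matching upper bound.* The Jacobi matrix of these polynomials has zero diagonal and norm at most $L$. Its off-diagonal entries are $\frac L2e^{(S_j-S_{j-1})/2}$. Test it on a finitely supported sequence $\chi\ge0$ with $\chi_0=0$, and use $e^y\ge1+y$. After summation by parts,
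$$\sum_jS_j\,\chi_j(\chi_{j-1}-\chi_{j+1})\le\sum_j(\chi_j-\chi_{j-1})^2 .$$
Let $\chi$ be the tent function of height $1$ at $k_0=\lceil M\rceil$, with a left side of length $\lceil M^{1/3}\rceil$ and a right side of length $\lceil2u\sqrt M\rceil$. The right-hand side is then $o(1)$.

The terms with $j\le k_0$ sum to $o(1)$, since $|S_j|=o(1)$ there by (9) and (10). For $j>k_0$ the weights are nonnegative, have bounded sum, and are $\gtrsim M^{-1/2}$ when $j\le k$. With (10), this yields $\sum_{j=k_0}^k|S_j|=o(\sqrt M)$. By (7) and (9),
$$\log D_k=-\tfrac16u^3\sqrt M+o(\sqrt M).\tag{11}$$

*Step 3: the leading $k\times k$ block of $G$ is at least $e^{-O(M^{1/4})}\mathrm{Id}$.* Let $f=Pe^{-x^2/2}$ with $\deg P<k$. The maximum principle for $F_k[P]$ gives, for $\eta>0$,
$$|f(\pm L\cosh\eta)|\le e^{k\eta-\frac M2\sinh2\eta}\max_I|f|\le e^{(k-M)\eta-\frac23M\eta^3}\max_I|f| .$$
Integrating in $\eta$ and using (5), we get $\int_{\mathbb R}f^2\le e^{O(M^{1/4})}\int_If^2$, as claimed.

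*Step 4: from $D_k$ to $\Pi_k$.* Let $\tilde\nu_j$, $j<k$, be the eigenvalues of the leading $k\times k$ block of $\Lambda^{1/2}G\Lambda^{1/2}$. Their product is $D_k\prod_{j<k}\lambda_j$. Weyl's inequality for $G^{1/2}\Lambda G^{1/2}$, together with Step 3, gives
$$\nu_j-\lambda_k\le\tilde\nu_j\le\nu_j,\qquad\tilde\nu_j\ge e^{-O(M^{1/4})}\lambda_j .$$
In particular $\Pi_k\ge D_k$. Apply this at the index $k'$ corresponding to $u+1$. By (i) we have $r_k^{k'-k}\ge\Pi_{k'}\ge D_{k'}$, so (11) gives $r_k\ge c$ for some $c=c(u)>0$.

It follows that $\tilde\nu_j/\nu_j\ge1-\rho^{k-j}/c$. For a large fixed $N$, the product of these ratios over $j<k-N$ is at least $1/2$. Each of the other $N$ ratios is at least $e^{-O(M^{1/4})}$. Hence $D_k\le\Pi_k\le e^{O(M^{1/4})}D_k$, and (8) follows from (11). ∎

### A.5 Proof of (6) and Proposition 6(iv)

All sums over $l$ run over positive odd integers. Put
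$$g_l=\frac{\sinh\omega}{\cosh l\kappa-\cosh\omega}=\frac1{e^{l\kappa-\omega}-1}-\frac1{e^{l\kappa+\omega}-1}.$$
This writes $1/\Phi$ as an alternating series with decreasing terms, so $\Phi\ge e^{\kappa-\omega}-1\ge\kappa-\omega$. Also $\Phi\sim\kappa-\omega$ as $\kappa\downarrow\omega$, and $\Phi=be^\kappa+O(1)$. These three facts give (6).

Fix $t>1$. The supremum defining $\Psi=\Psi(t)$ is attained at some $\kappa>\omega$, where
$$t=\Phi'(\kappa)=2b\,\Phi^2\sum_l l\,g_l^2\sinh l\kappa,\qquad\Psi=\kappa t-\Phi.\tag{12}$$
We construct a function $H$ that describes the extremal growth of elements of $\mathcal H$ with $tM$ zeros in $I$, and deduce both bounds from it.

*Step 1: a conformal map.* For $z=\xi+i\varphi$ with $|\xi|<\kappa$, let
$$U(z)=\Phi\sum_lg_l\cosh lz .$$
We claim that $\operatorname{Im}U'>0$ on the rectangle $\mathcal Q=\{|\xi|<\kappa,\ 0<\varphi<\pi\}$. Indeed,
$$\operatorname{Im}U'=\Phi\sinh\omega\sum_{j\ge0}(\cosh\omega)^j\sum_l\frac{\cosh l\xi}{(\cosh l\kappa)^{j+1}}\,l\sin l\varphi .$$
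The multiplier $\cosh l\xi/\cosh l\kappa$ preserves positivity of sine series on $(0,\pi)$, because it solves a Dirichlet problem in $\mathcal Q$. This includes the case $\xi=0$. The sequence $l\,\mathbf 1_{l\text{ odd}}$ is the limit of the sine moments of the positive measures $(\delta_\epsilon+\delta_{\pi-\epsilon})/2\epsilon$. So each inner sum is nonnegative, and the strong maximum principle proves the claim.

Since $\mathcal Q$ is convex, $U$ is injective on it. Moreover $\operatorname{Im}U$ is odd and increasing in $\xi$ there. We also have $U(\bar z)=\overline{U(z)}$ and $U(z+i\pi)=-U(z)$, and $U$ increases from $1$ along $[0,\kappa)$. Hence $U$ is injective on the cylinder $\{0<\xi<\kappa\}/2\pi i\mathbb Z$, where it omits $[-1,1]$. It sends the circle $\xi=0$ onto $[-1,1]$.

Let $\Omega$ be the Jordan domain bounded by the image of the circle $\xi=\kappa/2$. Then $U$ maps the cylinder $0<\xi<\kappa/2$ conformally onto $\Omega\setminus[-1,1]$.

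*Step 2: the function $H$.* For $0<\xi<\kappa$, a termwise computation gives
$$B(z):=U(z-\kappa)-\cosh\omega\;U(z)=\frac{\Phi\sinh\omega}{2\sinh z}-\Phi\sum_lg_l(\cosh\omega-e^{-l\kappa})\sinh lz .$$
Since $U'$ vanishes on $i\pi\mathbb Z$, the function $q=4bBU'$ extends holomorphically to $|\xi|<\kappa$, and it is even. For $0<\varphi<\pi$, both $B(i\varphi)$ and $U'(i\varphi)$ are purely imaginary. By Step 1, $\operatorname{Im}B\le0<\operatorname{Im}U'$ there. Hence $q\ge0$ on the imaginary axis. By orthogonality and (12), the mean of $q$ over each vertical period is $t$.

For $w=x+iy=U(z)\in\overline\Omega$, define
$$H(w)=\operatorname{Re}\Big(2b\cosh\omega\;w^2+\int_0^zq\Big)-\frac\Psi2 .$$
This is single valued and continuous, and harmonic off $[-1,1]$. It satisfies
$$H(x)=2b\cosh\omega\;x^2-\Psi/2\quad\text{on }[-1,1],\qquad H_x-iH_y=4b\,U(z-\kappa).\tag{13}$$

On $\xi=\kappa/2$ we have $U(z-\kappa)=\overline{U(z)}$. So $H-2b|w|^2$ has zero gradient on $\partial\Omega$ and is constant there. Averaging over $\varphi$, this constant equals
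$$\frac{t\kappa-\Psi}2-b\,\Phi^2\sum_lg_l^2(\cosh l\kappa-\cosh\omega)=\frac{t\kappa-\Psi-\Phi}2=0 .$$
In the upper half of $\Omega$,
$$\partial_y(H-2b|w|^2)=4b\big[\operatorname{Im}U(\kappa-\xi+i\varphi)-\operatorname{Im}U(\xi+i\varphi)\big]\ge0 .$$
Moving vertically to the boundary and using symmetry, we get $H\le2b|w|^2$ in $\Omega$.

Take a disc $\{|w|<\varrho\}$ containing $\overline\Omega$. Extend $H$ by $2b|w|^2$ on the rest of the disc, and by $2b\varrho^2(1+2\log(|w|/\varrho))$ outside it. Then $H\le2b|w|^2$ on $\mathbb C$, and $H$ is $C^1$ off $[-1,1]$. Its Riesz measure is $\sigma+\sigma'$, where:

- $\sigma$ is the image of $q(i\varphi)\,d\varphi/2\pi$ under $U$, a positive measure of mass $t$ on $[-1,1]$;
- $\sigma'=\frac{4b}\pi dA$ on the disc minus $\Omega$.

Writing $u_\sigma(w)=\int\log|w-w'|\,d\sigma(w')$, we obtain $H=u_\sigma+u_{\sigma'}+c_0$ for a constant $c_0$. Since $H$ and $u_{\sigma'}$ are continuous, so is $u_\sigma$.

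*Step 3: the two bounds.* Say that monic polynomials $P_M$ *discretize* one of these measures if their zeros lie in its support and their zero counting measures, divided by $M$, converge to it. Then $M^{-1}\log|P_M|$ converges to the potential locally uniformly off the support. By the principle of descent [14] and continuity, it is at most the potential plus $o(1)$, uniformly on compact sets.

Write $f(x)=e^{-bx^2}F(x/L)$. By (3) and (13),
$$\|f\|^2=\frac{4bM}\pi\int|F|^2e^{-4bM|w|^2}dA,\qquad |F(w)|\le\|f\|e^{2bM|w|^2},$$
$$\int_I|f|^2d\mu=L\sqrt{\theta/\pi}\;e^{-M\Psi}\int_{-1}^1|F|^2e^{-2MH}dx .$$

For the upper bound, let $P$ have degree $k$ and discretize $\sigma$. Suppose that $\|f\|=1$ and that $P$ divides $F$, which imposes $k$ linear conditions. The function $M^{-1}\log|F/P|-u_{\sigma'}-c_0$ is subharmonic in $\Omega$ and at most $o(1)$ on $\partial\Omega$. Hence $|F|\le e^{MH+o(M)}$ on $[-1,1]$, uniformly in $f$. This gives $\nu_k\le e^{-M\Psi+o(M)}$.

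For the lower bound, let $Q$ have degree $\lfloor M\sigma'(\mathbb C)\rfloor$ and discretize $\sigma'$. Let $P$ be any nonzero polynomial of degree at most $tM$, normalized by $\max_{[-1,1]}|P|e^{-M(u_\sigma+c_0)}=1$. The exterior maximum principle gives
$$|P|\le e^{M(u_\sigma+c_0)},\qquad|Q|\le e^{Mu_{\sigma'}+o(M)}\qquad\text{on }\mathbb C .$$
So $F=PQ$ satisfies $|F|\le e^{MH+o(M)}$, and therefore $\|f\|\le e^{o(M)}$. On the other hand $\max_{[-1,1]}|F|e^{-MH}\ge e^{-o(M)}$, so (5) gives $\int_I|f|^2d\mu\ge e^{-M\Psi-o(M)}$. These bounds are uniform in $P$, so $\nu_{\lfloor tM\rfloor}\ge e^{-M\Psi(t)-o(M)}$.

For a general sequence $k/M\to t\ge1$, apply the lower bound at $t'>t$ and use the continuity of the convex function $\Psi$. At $t=1$ the upper bound is simply $\nu_k\le\lambda_k$. ∎

### A.6 Proof of Proposition 7

Let $I^+=I_m$, $I^-=I_{m-m^{1/4}}$ and $\mathcal Z=I^+\setminus I^-$. Let $a^\pm(f)=\int_{I^\pm}f^2d\mu$, with eigenvalues $\nu_j^\pm$. Since $n=e^{2\theta m}$, the sample lies in $I^+$ with probability $1-O(m^{-1/2})$.

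*The inner interval.* Let $N=\lceil m^2\rceil$, and let $(\psi_j)$ be an orthonormal basis of $\mathcal P_N$ in $L^2(I^-,\mu)$. By (5), $\sum\psi_j^2\lesssim N^2\sqrt m/p$ on $I^-$, and $np\gtrsim e^{2\theta m^{1/4}}$ there. Hence
$$\mathbb E\big\|\big(\mu_n(\psi_i\psi_j\mathbf 1_{I^-})\big)_{i,j}-\mathrm{Id}\big\|_{HS}^2\lesssim N^3\sqrt m\,e^{-2\theta m^{1/4}} .$$
We control the component orthogonal to $\mathcal P_N$ by (4). With high probability, every $f$ with $\|f\|=1$ then satisfies
$$|\mu_n(f^2\mathbf 1_{I^-})-a^-(f)|\le m^{-3}a^-(f)+e^{-m^2}.\tag{14}$$
For $k\le Cm$, Proposition 6(iv) gives $\nu_k^-\ge e^{-O(m)}$. The lower bound on $R_k$ follows.

*The edge.* Let $(e_j)$ be an orthonormal basis of $\mathcal H$ that diagonalizes $a^+$. Testing on the closed span of $(e_j)_{j\ge k}$ and using (14) gives the upper bound on $R_k$, with
$$Z_k=\lambda_k^{-1}\sum_{j\ge k}\mu_n(e_j^2\mathbf 1_{\mathcal Z}).$$
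Put $\beta=a^+-a^-$. It remains to show that $\beta(e_j)\le4(\nu_j^+-\nu_j^-)/(1-\rho)$.

By the min–max principle there is a unit vector $f=ce_j+g$, with $c\ge0$ and $g$ in the closed span of $(e_i)_{i>j}$, such that $a^-(f)\ge\nu_j^-$. Proposition 6(i) gives
$$\nu_j^+-\nu_j^-\ge\nu_j^+-a^+(f)+\beta(f)\ge(1-\rho)\nu_j^+\|g\|^2+\beta(f).$$
Also $\beta(e_j-f)\le\nu_j^+\|e_j-f\|^2\le2\nu_j^+\|g\|^2$. Hence $\beta(e_j)\le2\beta(f)+4\nu_j^+\|g\|^2$, which gives the required bound.

For the last assertion, test instead on the closed span of $(\phi_j)_{j\ge k}$. Its unit vectors satisfy $a^-(f)\le\lambda_k$ and $f^2\le\lambda_k/((1-\rho)p)$, because $|h_j|\le1$. So, with high probability,
$$\max_{k\le Cm}R_k\le1+m^{-2}+(1-\rho)^{-1}\mu_n(\mathbf 1_{\mathcal Z}/p).$$
The expectation of $\mu_n(\mathbf 1_{\mathcal Z}/p)$ is the length of $\mathcal Z$, which is $O(m^{-1/4})$. ∎

### A.7 Proof of Theorem 1

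*The case $c<c_*$.* Take $\lambda=n^{-c}$ and fix $c'\in(c,c_*)$. Choose $s\in(0,1)$ so small that $sc'<1/2$ and $\tanh(s\omega_j/2)\ge sc'\theta_j$ for all $j$. The density $p$ of $\mu$ is proportional to $e^{-q}$, where $q(x)=\sum\theta_jx_j^2$. Since $w_j\le(\lambda_j/\lambda)^s$, formula (1) gives
$$\mathcal Vp\lesssim n^{sc}e^{-sc'q}.$$
Proposition 5(3) with $B=\{q\le\log n\}$ yields $\mathbb E\|E\|\le n^{-s(c'-c)+o(1)}$. We conclude by Proposition 5(1) and Markov's inequality.

*The case $c>c_*$.* Put $m=\log n/(2\theta_1)$, so that $\omega_1m=c_*\log n$. The event $\mathcal A$ that the sample lies in the slab $B=I_m\times\mathbb R^{d-1}$ has high probability. The form $\int_Bf^2d\mu$ has orthonormal eigenvectors $e_{\mathbf k}\in\mathcal H$, indexed by $\mathbf k\in\mathbb Z_{\ge0}^d$, with eigenvalues
$$\nu_{\mathbf k}=r_{k_1}(m)\,\lambda_0e^{-\omega\cdot\mathbf k}.$$

Fix $t\in(1,c/c_*)$. There is $\delta>0$ such that, for large $n$,
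$$r_k(m)\le e^{-\delta\omega_1k}\qquad\text{for all }k\ge tm .$$
For $k\ge Cm$ with $C$ large, this follows from (4). For $tm\le k\le Cm$, it follows from Proposition 6(i), (iv) and (6).

Choose $\eta>0$ with $(1-\eta)c/c_*>t$ and $(1-\eta)(1+\delta)>1+\eta$. Then choose $\epsilon\in(0,\eta)$ with $(1+\epsilon)^d-\eta^d<1$. Suppose that $\lambda_i=\lambda_0e^{-y}\le n^{-c}$. Counting lattice points gives $i\sim y^d/(d!\prod\omega_j)$ as $y\to\infty$. The set
$$S=\{\mathbf k:\ \omega\cdot\mathbf k\le(1+\epsilon)y,\ \ \omega_1k_1<(1-\eta)y\}$$
has $\big((1+\epsilon)^d-(\epsilon+\eta)^d+o(1)\big)\,i<i$ elements. If $\omega_1k_1\ge(1-\eta)y$, then $k_1\ge tm$, and so $\nu_{\mathbf k}\le e^{-(1+\eta)y}$.

On $\mathcal A$, the min–max principle gives $\lambda_i(T_n)\le\sum_{\mathbf k\notin S}\mu_n(e_{\mathbf k}^2\mathbf 1_B)$. Therefore
$$\mathbb E[R_i\mathbf 1_{\mathcal A}]\le\lambda_i^{-1}\sum_{\mathbf k\notin S}\nu_{\mathbf k}\lesssim y^de^{-\epsilon y}.$$
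The sum of these bounds over all $i$ with $\lambda_i\le n^{-c}$ is at most $n^{-\epsilon c+o(1)}$. Markov's inequality finishes the proof. ∎

### A.8 Proof of Theorem 2

Take $\lambda=\lambda_k$. Since $2\tau\le\omega$, we have $w_j\le e^{2\tau(k-j)}$, and (1) gives $\mathcal Vp\lesssim e^{2\tau k-x^2\tanh\tau}$. As $2\tanh\tau\le\theta$, Proposition 5(3) with $B=I_m$ gives
$$\mathbb E\|E\|\lesssim m^{1/4}e^{2\tau k-2m\tanh\tau}=n^{-\gamma+o(1)}.$$
By Proposition 5(2), $R_k-\mu_n(\phi_k^2)=O_P(n^{-2\gamma+o(1)})$. So it suffices to prove the theorem with $\mu_n(\phi_k^2)$ in place of $R_k$.

*The case $t<t_0$.* For $q\ge2$, define $\tau_q$ by $\tanh\tau_q=\theta(1-1/q)$, so that $\tau_2=\tau$. Formula (1), with a parameter slightly above $\tau_q$, gives
$$\|\phi_k^2\|_{L^q(\mu)}\lesssim e^{2\tau_qk+o(k)}.$$
Formula (2), on a unit interval at $\sqrt{2k+1}\cosh\tau$, gives $\mu(\phi_k^4)\ge e^{4\tau k-o(k)}$ as $k\to\infty$. The standard deviation $v_k$ of $\phi_k^2$ is positive for every $k$, so $v_k=e^{2\tau k+o(m)}$. Put $a_n=v_k/\sqrt n=n^{-\gamma+o(1)}$. Lyapunov's ratio satisfies
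$$n^{\frac1q-\frac12}\frac{\|\phi_k^2-1\|_{L^q(\mu)}}{v_k}\le\exp\Big(2m\big[t(\tau_q-\tau)-(\tanh\tau_q-\tanh\tau)\big]+o(m)\Big).$$
The bracket is negative for $q$ slightly above $2$, because $t<t_0=\tanh'(\tau)$. The central limit theorem applies.

*The case $t>t_0$.* Let $x_n>0$ solve $np(x_n)=\theta x_n$, so that $x_n^2=2m+O(\log m)$. Write $x_n=\sqrt{2k+1}\cosh\tau_n$. Then $\tau_n\to\tau$. Put
$$a_n=\frac{\phi_k(x_n)^2}n,\qquad Y(x)=\frac{\phi_k(x)^2}{\phi_k(x_n)^2},\qquad y=\theta(x^2-x_n^2).$$
By (2), $a_n=n^{-\gamma+o(1)}$. Moreover $(\mu_n(\phi_k^2)-1)/a_n=\sum_i(Y(X_i)-\mu(Y))$.

Let $\beta_n=1-\theta^{-1}\tanh\tau_n$, which tends to $1/\alpha$. The exponent in (2) has derivative $-\tanh\tau$ with respect to $x^2$. Hence $Y=(1+o(1))e^{\beta_ny}$, uniformly for $|y|\le m^{1/4}$. By (1) with parameter $\tau_n$, we also have $Y\lesssim\sqrt m\,e^{\beta_ny}$ everywhere. Thus $Y\lesssim e^{y/\alpha+\epsilon|y|}$ for each fixed $\epsilon>0$.

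The image of $n\mu$ under $x\mapsto y$ is $(x_n/|x|)e^{-y}dy$. Since $1<\alpha<2$, dominated convergence applies on $|x|\ge x_n/2$. The remaining region contributes $o(1)$ to $n\mu(Y^2)$. We obtain
$$n\mu(e^{i\xi Y}-1-i\xi Y)\to\int_0^\infty(e^{i\xi z}-1-i\xi z)\frac{\alpha\,dz}{z^{1+\alpha}} .$$
Finally $n\mu(Y)^2=1/(na_n^2)\to0$, because $\gamma<1/2$. So the characteristic functions of the centered sums converge to the stated limit. ∎

### A.9 Proof of Theorem 3

(ii) By Proposition 6(iii), both $r_k^\pm$ equal $e^{-(k-m)_+^2/2m}+o(1)$, uniformly in $k$. Hence $\sup_k\mathbb EZ_k\to0$. Proposition 7 gives the first claim for $k\le2m$, and Theorem 1 gives it for $k>2m$. This also shows that the condition $(k-m)_+=o(\sqrt m)$ is necessary. It is sufficient by the lower bound and the last assertion of Proposition 7.

(i) Since $m^{1/4}=o(m^{1/3})$, Proposition 6(ii) gives the same limits for $r^+$ and $r^-$. It also applies to any index between $k$ and $k+\log^2m$. Hence $m^{1/3}\mathbb EZ_k\to0$, and Proposition 7 gives the limit of $m^{1/3}(1-R_k)$.

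Write $\Pi_k^\pm=\prod_{j<k}r_j^\pm$. With high probability,
$$(1-m^{-2})^k\,\Pi_k^-\le\prod_{j<k}R_j\le(1+m^{-2})^k\,\Pi_k^+\exp\Big(\frac1{r_k^+}\sum_{j<k}Z_j\Big).$$
Here $r_k^+\to1$, and
$$\mathbb E\sum_{j<k}Z_j\lesssim\sum_{j<k}(r_j^+-r_j^-)+o(1)\le\log\frac{\Pi_k^+}{\Pi_k^-}+o(1)\to0 .\qquad∎$$

### A.10 Proof of Theorem 4

Passing to subsequences, assume that $k/m\to t\in[0,\infty]$. If $t<\infty$, then $m_k\sim m$. For $t<1$ the claim follows from Theorem 1 and (6). For $1\le t<\infty$ it follows from Propositions 6(iv) and 7, since $\mathbb EZ_k\lesssim r_k^+$.

Let $t=\infty$. Put $L=\sqrt{2m_k}$ and $I=[-L,L]$. Then $L\to\infty$, $L=o(\sqrt k)$ and $np(L)\asymp k$. By (6), we must show that
$$\lambda_k(T_n)=(ebm_k/k)^k\,e^{o_P(k)}.$$
We work on the event $\max_i|X_i|\le\sqrt{2m}=o(\sqrt k)$.

*Upper bound.* The expectation of $\sum_{X_i\notin I}(1+|X_i|/L)$ is $O(k/L)$. In particular, the number $k'$ of sample points outside $I$ is $o_P(k)$. Let $P$ be the product of $\prod_{X_i\notin I}(x-X_i)$ and the monic Chebyshev polynomial of $I$ of degree $k-k'$. Then
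$$\max_I|P|\le(L/2)^ke^{o_P(k)}.$$
Let $f=e^{-bx^2}F$ have norm one, with $F$ divisible by $P$. On the circle $|z|=\sqrt{k/2b}$, formula (3) gives $|F/P|^2\le(2eb/k)^ke^{o(k)}$. The same bound holds inside the circle. So $f(X_i)^2\le(ebm_k/k)^ke^{o_P(k)}$ for all $i$, on a subspace of codimension $k$.

*Lower bound.* Put $\delta=\sqrt L/k$. Call $x\in I$ *isolated* if one of the intervals $[x-\delta,x]$ and $[x,x+\delta]$ contains no sample point. This has probability at most $2e^{-c\sqrt L}$ for some $c>0$. So the isolated points have total length $o_P(L)$.

Let $P$ be a real polynomial of degree at most $k$ with $\max_i|P(X_i)|=1$. The set $\{|P|>1\}$ has at most $k+1$ components. A component that contains a non-isolated point of $I$ has length at most $2\delta$. Hence $\{|P|>1\}\cap I$ has length $o_P(L)$, uniformly in $P$.

Remez's inequality [7, Thm. 5.1.1] states that if $|P|\le1$ on all but a proportion $s$ of $I$, then
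$$\max_I|P|\le\cosh\Big(k\operatorname{arcosh}\frac{1+s}{1-s}\Big).$$
So $\max_I|P|\le e^{o_P(k)}$. By the Bernstein–Walsh inequality, $|P(z)|\le e^{o_P(k)}(1+2|z|/L)^k$ on $\mathbb C$. Formula (3) and Minkowski's inequality now give, for $f=e^{-bx^2}P$,
$$\|f\|^2\le e^{o_P(k)}\Big(\frac2L\Big)^{2k}\frac{k!}{(2b)^k}=\Big(\frac k{ebm_k}\Big)^ke^{o_P(k)} .$$
On the other hand, $\mu_n(f^2)\ge n^{-1}e^{-4bm}=e^{-o(k)}$. The min–max principle on $\mathcal P_{k+1}$ completes the proof. ∎
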